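# Long-Sequence Attraction in Variational Bayesian Phylogenetic Inference with Factorized Branch Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian phylogenetic inference (VBPI) usually treats branch lengths as independent given the tree topology. We show that this approximation can change which tree is inferred, even with unlimited data. We assume the Jukes–Cantor model, a fixed number of taxa, and the standard uniform and exponential priors. We study fits that use fixed numbers of Monte Carlo samples and whose objective is at most a constant below that of the best single-topology lognormal fit. Our main theorem identifies the criterion by which such fits select a topology, for every pattern of missing data. It contains a penalty on each edge that separates well-sequenced taxa. As a result, appending many sites for just two taxa to any fixed alignment makes those taxa sisters with variational probability tending to one, while the exact posterior odds stay bounded. For nested sequence coverage and resolvable trees with bounded branch lengths, we give a necessary and sufficient condition for consistency. We also construct failures with a fixed true tree and incomplete data, and with complete data and growing branch lengths. These results cover the semi-implicit architecture of Xie et al. (2024). For bounded branch lengths with pendant edges bounded away from zero, a near-optimal fit that combines a dependent mixing distribution with the importance weighted bound is consistent whenever the exact posterior is.

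## 1 Introduction

A Bayesian phylogenetic analysis is usually summarized by the posterior probabilities of tree topologies and their splits. Branch lengths are often nuisance parameters, but they must be integrated out to obtain these probabilities. Variational Bayesian phylogenetic inference (VBPI) replaces the integration by optimization (Zhang and Matsen, 2019). Its usual branch length model is a product of lognormal distributions (Zhang, 2023; Xie and Zhang, 2023). Independent branch lengths also underlie several fast estimators of the marginal likelihood of a topology (Fourment et al., 2020).

Richer branch length models have been built from normalizing flows (Zhang, 2020) and semi-implicit distributions (Xie et al., 2024). They are assessed largely through the inference gap, the difference between the log marginal likelihood of a topology and its variational lower bound. Xie et al. report gaps of up to a few nats on a benchmark data set, with visible variation among topologies. This variation matters. A gap shared by all topologies cancels from their probabilities, whereas a varying gap acts as an unintended prior. It is therefore natural to ask how large the variation can be, which trees it favors, and which branch length models control it.

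General variational theory does not settle these questions. For fixed regular models, Zhang and Yang (2023) show that the mean-field gap converges to a constant determined by the Fisher information, and that model selection by the evidence lower bound (ELBO) is consistent. Chérief-Abdellatif (2019) proves an oracle inequality for the selected model. Bhattacharya et al. (2026) show that mean-field inference recovers the leading term of the log evidence for singular models in normal crossing form, and Harvey et al. (2026) show in linear regression that the variational family can distort Occam's razor. In phylogenetics, missing data and long branches can make the Fisher information singular or nearly so, and the factorization is imposed in edge coordinates. Missing data and long branches are known to affect exact inference too (Lemmon et al., 2009; Sanderson et al., 2010; Susko, 2015). Our concern is the additional error made by the variational approximation.

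In this work, we determine that error for the Jukes–Cantor model with a fixed number of taxa and the standard priors. An alignment defines a polytope of plausible branch lengths for each topology. The exact posterior weights the topology by the volume of this polytope. A near-optimal factorized approximation weights it by the volume of the largest axis-parallel box inside the polytope. Neither a fixed number of particles nor a fixed number of extra samples in the semi-implicit bound removes the difference.

The box criterion draws well-sequenced taxa together. By analogy with long-branch attraction (Felsenstein, 1978), we call this *long-sequence attraction*. We characterize when it destroys consistency under nested coverage, and we exhibit correctly specified models in which the exact posterior converges to the true tree while VBPI converges to a false one. We know of no earlier result of this kind for VBPI. Finally, we show that a topology-dependent mixing distribution, which Xie et al. leave for future work, removes these failures when it couples the edges and is fitted with their importance weighted bound.

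Section 2 fixes the model and the objectives. Section 3 states the general theorems, Section 4 applies them to consistency, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Background

### 2.1 Bayesian Phylogenetic Inference

Fix $N\ge4$ taxa and let $\mathcal T$ be the set of unrooted binary topologies on them. Each topology $\tau$ has $n=2N-3$ edges. For $q\in\mathbb R^n$, let $d_{ij}(q)$ be the sum of $q_e$ along the path between taxa $i$ and $j$, and put
$$\theta_{ij}(q)=e^{-4d_{ij}(q)/3}.$$
Sites evolve independently under the Jukes–Cantor model, so taxa $i$ and $j$ agree at a site with probability $(1+3\theta_{ij})/4$. The prior is uniform on $\mathcal T$, with independent $\mathrm{Exp}(\lambda)$ branch lengths.

The alignment $Y$ may have missing entries, which are summed out of the likelihood. We write
$$F_\tau(q)=P(Y\mid\tau,q)P(q),\qquad Z_\tau=\int F_\tau(q)\,dq,$$
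so that $P(\tau\mid Y)\propto Z_\tau$.

### 2.2 Variational Bayesian Phylogenetic Inference

A *fit* consists of a distribution $Q(\tau)$, branch length densities $Q(q\mid\tau)$, and a possibly random estimate $\widehat Q$ of the density at the sampled point. Its weight on $\tau$ is $W_\tau=F_\tau(q)/\widehat Q$, where $q\sim Q(\cdot\mid\tau)$. With $K$ independent particles $(\tau^k,W^k)$, its objective is
$$L=\mathbb E\log\left(\frac1K\sum_{k=1}^K\frac{W^k}{|\mathcal T|\,Q(\tau^k)}\right).\tag{1}$$
The choice $\widehat Q=Q(q\mid\tau)$ gives the multi-sample lower bound (MLB), which is the ELBO when $K=1$.

A semi-implicit model has the form $Q(q\mid\tau)=\int Q(q\mid\tau,z)Q(z\mid\tau)\,dz$ (Yin and Zhou, 2018). Let $z^0$ be the hidden variable that generated $q$. Draw $z^1,\dots,z^J$ independently from a reverse model $R(z\mid\tau,q)$ that is positive wherever the mixing density is, and set
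$$\widehat Q=\frac1{J+1}\sum_{j=0}^J\frac{Q(q\mid\tau,z^j)\,Q(z^j\mid\tau)}{R(z^j\mid\tau,q)}.\tag{2}$$
This estimate is due to Sobolev and Vetrov (2019). With it, (1) is the multi-sample importance weighted lower bound (MIWLB) of Xie et al. (2024). The special case $R=Q(z\mid\tau)$ is their multi-sample semi-implicit lower bound (MSILB).

## 3 Methodology

### 3.1 Factorized and Competitive Fits

**Definition 1 (Factorized fit).** A fit is *factorized* if one of the following holds.

- **(I)** Every $Q(q\mid\tau)$ is a product over edges. The objective may be the MLB, MSILB or MIWLB.
- **(II)** Every conditional $Q(q\mid\tau,z)$ is a product over edges, and the objective is the MSILB. The mixing distribution is arbitrary.

Put $J_*=0$ in case (I) and $J_*=J$ in case (II).

**Proposition 1.** *The architecture in Section 3.2 of Xie et al. (2024) is of type (I), for networks of any size.*

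*Proof.* The graph network computes edge features $h_e$ from $\tau$ alone. The conditional distribution of $q_e$ depends only on $(h_e,z_e)$, and the $z_e$ are independent standard Gaussian vectors. By Fubini's theorem,
$$Q(q\mid\tau)=\prod_e\int Q(q_e\mid h_e,z_e)Q(z_e)\,dz_e.\qquad\square$$

To separate approximation error from optimization error, we compare a fit with a simple benchmark. For a class $\mathcal Q$ of branch length models, let $L_\tau(\mathcal Q)=\sup_{\mathcal Q}\mathbb E\log W_\tau$.

**Definition 2 (Competitive fit).** For $\delta\ge0$, a fit is *$\delta$-competitive with $\mathcal Q$* if
$$L\ge\max_\tau L_\tau(\mathcal Q)-\log|\mathcal T|-\delta.$$
When $\mathcal Q$ is not named, it is the class of diagonal lognormal distributions.

The benchmark is the best single-particle objective among fits supported on one topology. By concavity of the logarithm, such fits do at least as well with $K$ particles. Hence every $\delta$-maximizer of (1) is $\delta$-competitive, provided the variational family can approach the objective values of these fits. We make no other assumption about the topology model or about amortization.

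We also use the *ideal ELBO distribution* $Q^\circ(\tau)\propto\exp L_\tau(\mathcal Q)$, where $\mathcal Q$ is any class of product densities that contains the diagonal lognormals. It is the optimal topology distribution when $K=1$ and each topology is fitted separately.

### 3.2 Volumes and Boxes

Group the sites into blocks according to the set $g$ of taxa observed. Block $g$ has $S_g$ sites, empirical pattern distribution $\hat p_g$, and model distribution $p_g(\tau,q)$. Let $\hat\ell=\sum_gS_g\sum_y\hat p_g(y)\log\hat p_g(y)$, and define
$$\Phi_\tau(q)=\sum_gS_g\,\mathrm{KL}\big(\hat p_g\,\|\,p_g(\tau,q)\big),\qquad U_\tau(q)=\Phi_\tau(q)+\lambda\|q\|_1 .$$
Then $F_\tau=\lambda^ne^{\hat\ell-U_\tau}$. Let $\hat q_\tau$ minimize $U_\tau$ on $[0,\infty)^n$. The minimum $D_\tau=U_\tau(\hat q_\tau)\ge0$ measures the lack of fit of $\tau$.

Let $S_{ij}$ be the number of sites at which both $i$ and $j$ are observed, and let $(1+3\hat\theta_{ij})/4$ be the fraction of these at which they agree. Define
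$$m_{ij}=S_{ij}\hat\theta_{ij}^{\,2},\qquad m_e=\max\big(\{1\}\cup\{m_{ij}:e\text{ separates }i\text{ and }j\}\big),$$
with $m_{ij}=0$ if $S_{ij}=0$. The quantity $m_{ij}$ measures the precision with which $d_{ij}$ is known. The *coverage penalty* of a topology is
$$B_\tau=\frac12\sum_{e\in E(\tau)}\log m_e.\tag{3}$$

Next, define a norm, a polytope and a volume by
$$\|v\|_\tau=\max\Big(\|v\|_\infty,\ \max_{i<j}\sqrt{m_{ij}}\,|d_{ij}(v)|\Big),$$
$$\Pi_\tau(q^\circ)=\{q\ge0:\|q-q^\circ\|_\tau\le1\},\qquad V_\tau=\operatorname{vol}\Pi_\tau(\hat q_\tau).$$
The polytope contains an axis-parallel box with sides $m_e^{-1/2}/n$, and its sections in direction $e$ have length at most $2m_e^{-1/2}$. Up to constants, $e^{-B_\tau}$ is therefore the volume of its largest axis-parallel box.

Finally, fix $\eta\in(0,1)$ and set
$$\Gamma=\max_{g,y}S_g\big(\eta-\hat p_g(y)\big)_+,\qquad T_\tau=2+\Gamma+D_\tau.$$
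If the data come from the model and the pendant edges are bounded away from zero, then $\Gamma=O_P(1)$ for a suitable $\eta$, whatever the coverage (Lemma 4). In this section, $C$ denotes constants that depend only on $N$, $\lambda$ and $\eta$.

**Theorem 1 (Volume and box formulas).** *The following hold for every alignment and every topology.*

*(a) The marginal likelihood satisfies*
$$\big|\log Z_\tau-(\hat\ell-D_\tau+\log V_\tau)\big|\le C\log T_\tau.$$

*(b) If $\mathcal Q$ is a class of product densities containing the diagonal lognormals, then*
$$\big|L_\tau(\mathcal Q)-(\hat\ell-D_\tau-B_\tau)\big|\le C\log T_\tau.$$

*(c) Every factorized fit satisfies*
$$n\log\mathbb E\,W_\tau^{1/n}\le\hat\ell-D_\tau-B_\tau+\log(J_*+1)+C\log T_\tau.$$

The approximation gap of a product family is thus $B_\tau+\log V_\tau+O(\log T_\tau)$. More flexible marginal distributions affect only the error term. Part (c) lets us pass from the ELBO to multi-sample objectives.

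### 3.3 The Topology Selected by a Factorized Fit

Define
$$\Delta_\tau=D_\tau+B_\tau-\min_\sigma(D_\sigma+B_\sigma),\qquad T_0=2+\Gamma+\min_\sigma D_\sigma+\max_\sigma B_\sigma-\min_\sigma B_\sigma.$$

**Theorem 2 (Selection rule).** *For every alignment, every $\delta$-competitive factorized fit, and every topology $\tau$,*
$$Q(\tau)^K\,\Delta_\tau\le C\big(\delta+\log K+\log(J_*+1)+\log T_0\big).$$

A competitive factorized fit therefore behaves like a penalized likelihood method with penalty (3). The range of this penalty enters the right side only through its logarithm.

For a complete alignment of $S$ sites with all $\hat\theta_{ij}$ bounded away from zero, both $B_\tau$ and $-\log V_\tau$ equal $\frac n2\log S+O(1)$ for every $\tau$. The two criteria then agree. They can disagree when the pairwise precisions have different orders.

### 3.4 Dependent Mixing Distributions

Let $\mathcal Q_{\rm dep}$ be the following class, with $\widehat Q$ given by (2). The mixing distribution is uniform on a closed parallelepiped $H_\tau\subset(0,\infty)^n$. For a scalar $s>0$, the conditional and reverse models are
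$$Q(q\mid\tau,z)=\prod_e p^{\rm Lognormal}(q_e\mid\log z_e,\ s/z_e),\qquad R(z\mid\tau,q)=\prod_e p^{\rm Normal}(z_e\mid q_e,\ s).$$
The second parameter in each factor is a standard deviation. Both models act edge by edge, and the class has $O(N^2)$ parameters per topology.

**Theorem 3 (Recovery of the volume).** *For every alignment and every $J\ge0$, the following hold.*

*(a) $L_\tau(\mathcal Q_{\rm dep})\ge\log Z_\tau-C\log T_\tau$ for every $\tau$.*

*(b) Let $\sigma$ maximize $P(\sigma\mid Y)$. Every fit that is $\delta$-competitive with $\mathcal Q_{\rm dep}$ satisfies*
$$Q(\tau)^K\log\frac{P(\sigma\mid Y)}{P(\tau\mid Y)}\le\delta+\log K+C\log T_\sigma\qquad\text{for every }\tau.$$

Both the dependence and the reverse model are needed. With independent $z_e$, an edgewise model is of type (I). With the MSILB in place of the MIWLB, it is of type (II).

## 4 Applications

In this section $N$ and $\lambda$ are fixed, and the positions of missing entries are deterministic. A *factorized procedure* assigns to each alignment a $\delta$-competitive factorized fit, with $K$, $J$ and $\delta$ fixed. A method is *consistent* if the probability it assigns to the true topology $\tau^*$ tends to one. All limits are in probability, and $X\asymp_Pa$ means that both $X/a$ and $a/X$ are bounded in probability.

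### 4.1 Long-Sequence Attraction

For a set $A$ of taxa, let $c_A(\tau)$ be the number of subtrees that hang off the subtree of $\tau$ spanned by $A$. Thus $c_A(\tau)=1$ exactly when $A\mid A^c$ is a split of $\tau$.

**Theorem 4.** *Fix any alignment $Y_0$ and any set $A$ with $2\le|A|\le N-2$. Append $S$ sites observed only on $A$, generated from a fixed binary tree $\tau_A$ with positive branch lengths. As $S\to\infty$:*

*(a) $P(\tau\mid Y)\asymp_P1$ for every $\tau$ that displays $\tau_A$.*

*(b) Every factorized procedure gives the split $A\mid A^c$ probability tending to one.*

*(c) $Q^\circ(\tau)\asymp_PS^{-(c_A(\tau)-1)/2}$ for every $\tau$ that displays $\tau_A$.*

When $|A|=2$, every topology displays $\tau_A$, and the new sites measure a single distance. The two taxa nevertheless become sisters, however strongly $Y_0$ opposes that grouping. The reason is that independent variables can have a precise sum only if each of them is precise. Every edge on the path between the two taxa costs a factor $S^{-1/2}$, so the path with the fewest edges wins.

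### 4.2 Nested Coverage

Suppose taxon $i$ is observed at the first $S_i$ sites, where $S_1\ge\dots\ge S_N\to\infty$. Fix $\varepsilon\in(0,1]$. Call a sequence of true trees *resolvable* if its pendant lengths lie in $[\varepsilon,1/\varepsilon]$ and its internal lengths lie in $[h,1/\varepsilon]$, where $S_Nh^2\to\infty$. Put $\rho=S_2/S_{N-1}$.

**Theorem 5.** *Under nested coverage, the following hold.*

*(a) The exact posterior is consistent along every resolvable sequence.*

*(b) If $\rho$ is bounded, every factorized procedure is consistent along every resolvable sequence.*

*(c) If $\rho\to\infty$, there is a resolvable sequence along which every factorized procedure has $Q(\tau^*)\to0$.*

*In particular, a factorized procedure is consistent along all resolvable sequences if and only if $S_2/S_{N-1}$ is bounded.*

The ratio may diverge arbitrarily slowly. It is enough for two taxa to have $S$ sites and the others about $S/\log S$.

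### 4.3 A Fixed Tree and a Fixed Design

Failure also occurs in the classical limit, where the true tree is fixed and all loci grow at the same rate.

**Theorem 6.** *In each case below, fix any positive true branch lengths and let $S\to\infty$.*

*(a) Let $\tau^*$ be obtained from $12|34$ by replacing each leaf $i$ with a cherry $\{i,i'\}$. Observe $S$ sites on $A=\{1,2,3,4\}$ and $S$ other sites on $A^c$. The false split $A\mid A^c$ has exact posterior probability tending to zero, and probability tending to one under every factorized procedure.*

*(b) Let $\tau^*=12|34$, and observe $S$ separate sites on each of the pairs $13$, $14$, $23$ and $24$. The exact posterior is consistent, but $Q^\circ(\tau)\asymp_P1$ for all three topologies.*

### 4.4 Complete Alignments

Long branches reduce $m_{ij}$ just as missing sites do, so missing data are not essential.

**Theorem 7.** *Let $\tau^*=13|24$, with pendant lengths $q_1^*=q_2^*=1$ and*
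$$q_3^*=q_4^*=\tfrac38\log S-\tfrac34\log\log S.$$
*There are internal lengths $h_S\in(0,1)$ such that, for complete alignments of $S\to\infty$ sites,*
$$P(13|24\mid Y)\to1,\qquad\text{while}\qquad Q(12|34)\to1$$
*for every factorized procedure.*

### 4.5 Restoring Consistency

**Corollary 1.** *Fix $K$, $J$ and $\delta$, and consider fits that are $\delta$-competitive with $\mathcal Q_{\rm dep}$.*

*(a) Suppose the true pendant lengths are at least $\varepsilon$ and all true lengths are at most $1/\varepsilon$. Under any sequence of coverage patterns, these fits are consistent whenever the exact posterior is.*

*(b) They give the false split in Theorem 6(a) probability tending to zero, and they are consistent in the setting of Theorem 7.*

## 5 Conclusion

The branch length model in VBPI affects the inferred topology. For near-optimal fits, factorization replaces the volume of the plausible branch lengths by the volume of an inscribed box. The resulting penalty can produce full support for a split that the exact posterior rejects. Flexible marginals do not correct this, whereas dependent mixing with a reverse model does. Since (3) uses only pairwise counts, it can be computed for candidate trees before any variational fit is trained.

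**Limitations.** The number of taxa is fixed, and our constants may grow rapidly with it. We treat only the Jukes–Cantor model with the stated priors, and we have not measured the effect on empirical alignments. The theorems concern objective values and do not address the convergence of stochastic gradient ascent. The class $\mathcal Q_{\rm dep}$ has separate parameters for each topology, and amortizing it remains open. Our negative results do not cover normalizing flows that couple edges.

## A Theoretical Results

We omit the subscript $\tau$ when the topology is fixed. Constants $C,c>0$ may change from line to line. From Section A.5 onward, they may also depend on the fixed quantities in the statement being proved.

### A.1 Three Lemmas

The first lemma compares pattern probabilities with pairwise correlations. Its proof uses the Fourier representation of Evans and Speed (1993). Kandiros et al. (2023) prove a related comparison for two-state models.

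**Lemma 1.** *For all $q,q'\ge0$ on the same topology:*

*(a) $\Phi(q)\ge S_{ij}(\theta_{ij}(q)-\hat\theta_{ij})^2$ for every pair $i,j$.*

*(b) $\|p_g(q)-p_g(q')\|_\infty\le\sum_{\{i,j\}\subset g}|\theta_{ij}(q)-\theta_{ij}(q')|$ for every block $g$.*

*Proof.* For (a), apply Pinsker's inequality to the event that $i$ and $j$ agree, in each block containing both. Summing over these blocks and using convexity of the square gives $\Phi(q)\ge2S_{ij}\big(\tfrac34(\theta_{ij}(q)-\hat\theta_{ij})\big)^2$.

For (b), identify the four states with $\mathbb Z_2^2$. Consider the Fourier coefficient $M(q)$ of $p_g(q)$ at characters $(\chi_i)_{i\in g}$. It vanishes unless $\prod_i\chi_i$ is trivial. In that case, label each edge by the product of the characters on one side of it. Then
$$M(q)=\exp\Big(-\tfrac43\sum_{e\in G}q_e\Big),$$
where $G$ is the set of edges with a nontrivial label.

The three labels at an internal vertex have trivial product, so no internal vertex has degree one in $G$. Each component of $G$ is therefore a tree whose leaves belong to $g$. List these leaves in a planar cyclic order. The paths between consecutive leaves cover every edge of the component twice. It follows that
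$$\sum_{e\in G}q_e=\sum_{\{i,j\}\subset g}b_{ij}d_{ij}(q),\qquad b_{ij}\in\{0,\tfrac12,1\},$$
where $b_{ij}>0$ only if the path from $i$ to $j$ lies in $G$. For such pairs, $M\le\theta_{ij}$.

Differentiating along the segment from $q$ to $q'$ gives
$$|\dot M|\le\sum b_{ij}\,M\,|\dot\theta_{ij}|/\theta_{ij}\le\sum|\dot\theta_{ij}|.$$
Each $\theta_{ij}$ is monotone along the segment, so $|M(q)-M(q')|\le\sum|\theta_{ij}(q)-\theta_{ij}(q')|$. Fourier inversion expresses each pattern probability as a signed average of the coefficients, which proves (b). $\square$

The next lemma shows that $\|\cdot\|_\tau$ describes the sublevel sets of $U$.

**Lemma 2.** *(a) If $t\ge1$ and $U(q),U(q')\le t$, then $\|q-q'\|_\tau\le Ct^{3/2}$.*

*(b) Let $q^\circ\ge0$, let $T\ge2+\Gamma+U(q^\circ)$ be finite, and let $a\ge1$. Suppose that*
$$\|q-q^\circ\|_\tau\le e^a/T\qquad\text{and}\qquad q_e\ge e^{-a/T}q_e^\circ\ \text{ for all }e.$$
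*Then $U(q)\le U(q^\circ)+e^{Ca}$.*

*Proof of (a).* Both vectors have $\ell^1$ norm at most $t/\lambda$. This bounds $\|q-q'\|_\infty$, and it gives $\sqrt{m_{ij}}\,|d_{ij}(q-q')|\le2t^{3/2}/\lambda$ whenever $m_{ij}<4t$.

Suppose $m_{ij}\ge4t$. By Lemma 1(a), both $\theta_{ij}(q)$ and $\theta_{ij}(q')$ lie within $|\hat\theta_{ij}|\sqrt{t/m_{ij}}\le|\hat\theta_{ij}|/2$ of $\hat\theta_{ij}$. Hence $\hat\theta_{ij}>0$, and their logarithms differ by at most $4\sqrt{t/m_{ij}}$. Thus $\sqrt{m_{ij}}\,|d_{ij}(q-q')|\le3\sqrt t$.

*Proof of (b).* The prior term of $U$ increases by at most $\lambda ne^a$. There are at most $2^N$ blocks, so it suffices to bound the increase from each block.

**Step 1: a ratio bound.** On an edge of length $x$, the probability of a specified change is $(1-e^{-4x/3})/4$. This function is increasing and concave and vanishes at zero. The probability of no change lies in $[1/4,1]$ and has logarithmic derivative in $[-1,0]$. Every transition probability at $q$ is therefore at least $\kappa$ times its value at $q^\circ$, where
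$$\kappa=\max\big(e^{-a}/4,\ \exp(-e^a/T)\big).$$
Consequently $p_g(q)\ge\kappa^np_g(q^\circ)$ entrywise. If $S_g\le8T/\eta^2$, the contribution of block $g$ increases by at most $S_gne^a/T\le Ce^a$.

**Step 2: large blocks.** Suppose $S_g>8T/\eta^2$. Write $p=p_g(q^\circ)$ and $f=p_g(q)-p$. The definition of $\Gamma$ gives $\hat p_g\ge\eta/2$, and Pinsker's inequality gives
$$\|\hat p_g-p\|_\infty\le\sqrt{T/(2S_g)}\le\eta/4.$$
Hence $p\ge\eta/4$. Apply $-\log r\le(1-r)+(1-r)^2/r$ with $r=1+f(y)/p(y)\ge\kappa^n$. Since $\sum_yf(y)=0$, the contribution of the block increases by at most
$$S_g\sum_y\left[\frac{(p(y)-\hat p_g(y))f(y)}{p(y)}+\frac{\hat p_g(y)f(y)^2}{\kappa^np(y)^2}\right]\le C\sqrt{TS_g}\,\|f\|_\infty+e^{Ca}S_g\|f\|_\infty^2.\tag{4}$$

**Step 3: the size of $f$.** Since $d_{ij}(q^\circ)\le T/\lambda$, we have $d_{ij}(q)\ge d_{ij}(q^\circ)-a/\lambda$. The mean value theorem gives
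$$|\theta_{ij}(q)-\theta_{ij}(q^\circ)|\le e^{Ca}\,\theta_{ij}(q^\circ)\,|d_{ij}(q-q^\circ)|.$$
By Lemma 1(a), $\sqrt{S_{ij}}\,\theta_{ij}(q^\circ)\le\sqrt{m_{ij}}+\sqrt T$. Also $S_g\le S_{ij}$ for $i,j\in g$. Lemma 1(b) now yields
$$\sqrt{S_g}\,\|f\|_\infty\le e^{Ca}\sqrt T\,\|q-q^\circ\|_\tau\le e^{Ca}/\sqrt T.$$
Substituting into (4) completes the proof. $\square$

The third lemma concerns the objectives. Part (a) follows from the symmetrization used by Sobolev and Vetrov (2019) and Xie et al. (2024). Fractional moments of the weights also appear in Rényi bounds (Li and Turner, 2016).

**Lemma 3.** *(a) For the estimate (2), $\mathbb E[1/\widehat Q\mid q]\le1/Q(q\mid\tau)$. Moreover, $\mathbb E[\log\widehat Q\mid q]$ is at most its value at $J=0$.*

*(b) Let $\alpha\in(0,1]$. If $\mathbb EW_\tau^\alpha\le e^{\alpha u_\tau}$ for all $\tau$, then*
$$L\le\mathbb E\max_ku_{\tau^k}+\alpha^{-1}\log K.$$

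*Proof.* For (a), let $\omega_j$ be the $j$th summand in (2), so that $\widehat Q$ is their average. Given $q$, the density of $(z^0,\dots,z^J)$ relative to independent sampling from $R$ is $\omega_0/Q(q\mid\tau)$. By symmetry,
$$\mathbb E[\varphi(\widehat Q)\mid q]=\mathbb E_R\big[\widehat Q\,\varphi(\widehat Q);\ \widehat Q>0\big]\big/Q(q\mid\tau).$$
Take $\varphi(x)=1/x$ for the first claim. For the second, take $\varphi=\log$ and use convexity of $x\log x$.

For (b), put $\zeta_k=W^ke^{-u_{\tau^k}}/(|\mathcal T|Q(\tau^k))$. By concavity,
$$\mathbb E\zeta_k^\alpha\le|\mathcal T|^{-\alpha}\sum_{\tau:Q(\tau)>0}Q(\tau)^{1-\alpha}\le1.$$
The average in (1) is at most $\exp(\max_ku_{\tau^k})\max_k\zeta_k$. Jensen's inequality gives $\mathbb E\log\max_k\zeta_k\le\alpha^{-1}\log\sum_k\mathbb E\zeta_k^\alpha\le\alpha^{-1}\log K$. $\square$

### A.2 Proof of Theorem 1

Write $T=T_\tau$ and $w_e=m_e^{-1/2}$, so that $\prod_ew_e=e^{-B}$. Since $T\ge2$, additive constants can be absorbed into $C\log T$.

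**Step 1: the exact integral.** By Lemma 2(a) and convexity of the orthant, for $u\ge0$ the set $\{U\le D+u\}$ lies in the dilation of $\Pi(\hat q)$ about $\hat q$ by the factor $C(T+u)^{3/2}$. Therefore
$$\int e^{-(U-D)}dq=\int_0^\infty e^{-u}\operatorname{vol}\{U\le D+u\}\,du\le CT^{3n/2}V.$$

For the lower bound, take any $q^\circ$ with $T^\circ=2+\Gamma+U(q^\circ)<\infty$. Every point of $q^\circ+(\Pi(q^\circ)-q^\circ)/T^\circ$ satisfies the hypotheses of Lemma 2(b) with $a=2$, because $1-1/T^\circ\ge e^{-2/T^\circ}$. Integrating over this set gives
$$\log Z_\tau\ge\hat\ell-U(q^\circ)+\log\operatorname{vol}\Pi(q^\circ)-C\log T^\circ.\tag{5}$$
The choice $q^\circ=\hat q$ proves (a).

**Step 2: product densities.** Two points of $\{U\le D+u\}$ that differ only in coordinate $e$ differ there by at most $Cw_e(T+u)^{3/2}$, by Lemma 2(a). Integrating over levels as in Step 1,
$$I_e:=\sup_{q_{-e}}\int F(q)^{1/n}\,dq_e\le CT^{3/2}w_e\,e^{(\hat\ell-D)/n}.$$
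Let $Q=\prod_eQ_e$ be a product density and put $Q_{-e}=\prod_{e'\ne e}Q_{e'}$. Then $Q^{1-1/n}=\prod_eQ_{-e}^{1/n}$. We apply Hölder's inequality with $n$ equal exponents, in the spirit of Loomis and Whitney (1949):
$$\int F^{1/n}Q^{1-1/n}=\int\prod_e\big(F^{1/n}Q_{-e}\big)^{1/n}\le\prod_e\Big(\int F^{1/n}Q_{-e}\Big)^{1/n}\le\prod_eI_e^{1/n}.$$
It follows that
$$\Big(\int F^{1/n}Q^{1-1/n}\Big)^n\le T^Ce^{\hat\ell-D-B}.\tag{6}$$

**Step 3: factorized fits.** In case (I), Lemma 3(a) and Jensen's inequality give $\mathbb EW^{1/n}\le\int F^{1/n}Q^{1-1/n}$, so (6) applies.

In case (II), write $Q^{(j)}=Q(\cdot\mid\tau,z^j)$. By symmetry, the distribution of $W$ is unchanged if $q$ is drawn from the equal mixture of the $Q^{(j)}$. Subadditivity of $x^{1-1/n}$ gives
$$\mathbb EW^{1/n}\le(J+1)^{1/n-1}\,\mathbb E\sum_{j=0}^J\int F^{1/n}\big(Q^{(j)}\big)^{1-1/n}.$$
Applying (6) to each term proves (c). The resulting term $\log(J+1)$ parallels the ELBO bound for mixtures of Jaakkola and Jordan (1998). Since $\mathbb E\log W\le n\log\mathbb EW^{1/n}$, the upper bound in (b) follows as well.

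**Step 4: a lognormal fit.** Let $\xi$ be a standard Gaussian vector, and put
$$x_e=\hat q_e+w_e/T,\qquad\sigma_e=\frac{w_e}{T^2x_e}\le\frac1T,\qquad q_e=x_ee^{\sigma_e\xi_e}.$$
Then $q_e\ge e^{-\|\xi\|_\infty/T}\hat q_e$ and $|q_e-\hat q_e|\le2w_ee^{2\|\xi\|_\infty}/T$. Every vector $v$ satisfies $\|v\|_\tau\le n\max_e|v_e|/w_e$. Lemma 2(b) therefore applies with $a=\log(2n)+2\|\xi\|_\infty$, and it gives $\mathbb EU(q)\le D+C$.

The entropy of $q$ is
$$\sum_e\log(x_e\sigma_e)+\tfrac n2(1+\log2\pi)\ge-B-2n\log T.$$
Adding $\mathbb E\log F(q)$ proves the lower bound in (b). $\square$

### A.3 Proof of Theorem 2

The definitions give $T_\tau\le T_0+\Delta_\tau$. The error term in Theorem 1(c) is therefore at most $C\log T_0+\Delta_\tau/2$. Put $b=\hat\ell-\min_\sigma(D_\sigma+B_\sigma)$. Lemma 3(b) applies with $\alpha=1/n$ and
$$u_\tau=b-\Delta_\tau/2+\log(J_*+1)+C\log T_0.$$
Hence
$$L\le b-\tfrac12\mathbb E\min_k\Delta_{\tau^k}+n\log K+\log(J_*+1)+C\log T_0.$$
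Now apply Theorem 1(b) to a topology with $\Delta_\sigma=0$. Competitiveness gives $L\ge b-C\log T_0-\delta$. Finally, all $K$ particles have topology $\tau$ with probability $Q(\tau)^K$, so $\mathbb E\min_k\Delta_{\tau^k}\ge Q(\tau)^K\Delta_\tau$. These three inequalities prove the theorem. $\square$

### A.4 Proof of Theorem 3

**Step 1: the mixing distribution.** By Lemma 3(a), it suffices to prove (a) for $J=0$. Put $T=T_\tau$ and $\Pi'=\hat q+(\Pi(\hat q)-\hat q)/T$. By John's theorem (John, 1948), a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilation about its center contains the body. The interior of $\Pi'$ therefore contains a closed parallelepiped $H$ with $\operatorname{vol}H\ge cT^{-n}V$. All coordinates are bounded away from zero on $H$.

**Step 2: the bound.** Let $z$ be uniform on $H$, let $\xi$ be an independent standard Gaussian vector, and write $q_e=z_e\exp(s\xi_e/z_e)$. Substituting the densities gives
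$$\log W=\log F(q)+\log\operatorname{vol}H+\frac{\|\xi\|_2^2}2-\frac{\|q-z\|_2^2}{2s^2}+\sum_e\frac{s\xi_e}{z_e}.$$
For small $s$ we have $s/z_e\le1/T$ and $|q_e-z_e|\le se^{2\|\xi\|_\infty}$. By dominated convergence, the expected sum of the last three terms tends to zero as $s\to0$.

For small $s$ we also have $\|q-z\|_\tau\le e^{2\|\xi\|_\infty}/T$. Since $z\in\Pi'$, Lemma 2(b) applies with $q^\circ=\hat q$ and $a=2+2\|\xi\|_\infty$. Thus $\mathbb EU(q)\le D+C$, and
$$L_\tau(\mathcal Q_{\rm dep})\ge\hat\ell-D+\log V-C\log T.$$
Theorem 1(a) now proves (a).

**Step 3: the topology distribution.** Lemma 3(a) gives $\mathbb EW_\tau\le Z_\tau$. Lemma 3(b), with $\alpha=1$, then yields
$$L\le\log Z_\sigma-Q(\tau)^K\log(Z_\sigma/Z_\tau)+\log K.$$
Part (a) and competitiveness give $L\ge\log Z_\sigma-C\log T_\sigma-\delta$, which proves (b). $\square$

### A.5 Estimates for Data from the Model

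**Lemma 4.** *Let the data come from $(\tau^*,q^*)$ with pendant lengths at least $\varepsilon$. Put $\theta^*_{ij}=\theta_{ij}(q^*)$ and $\eta=\frac12\big((1-e^{-4\varepsilon/3})/4\big)^N$. The following hold uniformly over true trees and coverage patterns, with $O_P(1)$ terms that do not depend on $\tau$ or $q$.*

*(a) $\Gamma=O_P(1)$ and $\sqrt{m_{ij}}=\sqrt{S_{ij}}\,\theta^*_{ij}+O_P(1)$.*

*(b) $\Phi_\tau(q)\ge\frac12S_{ij}(\theta_{ij}(q)-\theta_{ij}^*)^2-O_P(1)$ for all $\tau,q,i,j$.*

*(c) If the pendant lengths of $q$ are at least $\varepsilon$, then $\Phi_{\tau^*}(q)\le C\sum_{i<j}S_{ij}(\theta_{ij}(q)-\theta_{ij}^*)^2+O_P(1)$.*

*Proof.* Every true pattern probability is at least $2\eta$. The event $\Gamma>x$ requires a block with $S_g>x/\eta$ in which some pattern has frequency below $\eta$. By Hoeffding's inequality, its probability is at most $5^Ne^{-2\eta x}$.

Next, $\mathbb E\,S_g\|\hat p_g-p^*_g\|_2^2\le1$ and $\mathbb E\,S_{ij}(\hat\theta_{ij}-\theta_{ij}^*)^2\le1$. This proves (a), and (b) follows from Lemma 1(a). For (c), bound each KL divergence by the chi-square divergence, which is at most $\|\hat p_g-p_g(q)\|_2^2/(2\eta)$, and apply Lemma 1(b). $\square$

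We record two further observations.

**Wrong quartets.** Suppose the true tree displays $ij|kl$ with an internal path of length at least $h$, and $\tau$ does not display this quartet. The four-point condition gives $d_{ij}+d_{kl}\ge d_{ik}+d_{jl}$ on $\tau$, whereas $d^*_{ij}+d^*_{kl}\le d^*_{ik}+d^*_{jl}-2h$. One of these four distances must differ from its true value by at least $h/2$. If the true lengths are bounded, then for every $q$ on $\tau$,
$$\max_{\{u,v\}\subset\{i,j,k,l\}}|\theta_{uv}(q)-\theta^*_{uv}|\ge ch.\tag{7}$$

**Two scales of precision.** Suppose $\Gamma=O_P(1)$, $m_{ij}\asymp_PS$ for the pairs in a set $\mathcal P$, and $m_{ij}=O_P(1)$ for the other pairs. Let $k_\tau$ be the number of edges that separate a pair in $\mathcal P$, and let $r_\tau$ be the rank of the linear forms $d_{ij}$ for these pairs. The unit ball of $\|\cdot\|_\tau$ has volume $\asymp_PS^{-r_\tau/2}$. By (3) and Theorem 1(a),
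$$B_\tau=\tfrac{k_\tau}2\log S+O_P(1),\qquad\log Z_\tau\le\hat\ell-\tfrac12D_\tau-\tfrac{r_\tau}2\log S+O_P(1).\tag{8}$$
Suppose also that a fixed, strictly positive $q^\circ$ has $U_\tau(q^\circ)=O_P(1)$. Then $\Pi_\tau(q^\circ)$ contains a norm ball of fixed radius, and (5) gives
$$\log Z_\tau=\hat\ell-\tfrac{r_\tau}2\log S+O_P(1).\tag{9}$$

### A.6 Proof of Theorem 4

The alignment $Y_0$ changes each pattern count by a bounded amount. The proof of Lemma 4(a) therefore shows that the two-scale setting holds, with $\mathcal P$ the set of pairs in $A$. The distances within $A$ determine, and are determined by, the edge lengths of the restriction of $\tau$ to $A$. Each hanging subtree subdivides one of these edges. Hence
$$r_\tau=2|A|-3,\qquad k_\tau=2|A|-3+c_A(\tau).$$

If $\tau$ displays $\tau_A$, choose fixed positive lengths $q^\circ$ that induce the true lengths on $\tau_A$. The chi-square bound gives $U_\tau(q^\circ)=O_P(1)$, so $D_\tau=O_P(1)$. If $\tau$ does not display $\tau_A$, then (7) and Lemma 1(a) give $D_\tau\ge cS$ with probability tending to one.

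Equations (8) and (9) now prove (a). Some topology displays $\tau_A$ and has $c_A(\tau)=1$, so Theorem 1(b) proves (c). Every topology with $c_A(\tau)\ge2$ has $\Delta_\tau\ge\frac12\log S-O_P(1)$, while $T_0=O_P(\log S)$. Theorem 2 proves (b). $\square$

### A.7 Proof of Theorem 5

Along a resolvable sequence, Lemma 4 and (7) give
$$m_{ij}\asymp_PS_j\ \ (i<j),\qquad U_{\tau^*}(q^*)=O_P(1),\qquad D_\tau\ge cS_Nh^2-O_P(1)\ \ (\tau\ne\tau^*).\tag{10}$$

**Step 1: the exact posterior.** Fix $\tau$. For each $j\ge3$, choose $i,i'<j$ on opposite sides of the point where $j$ joins the subtree spanned by $1,\dots,j-1$. Assign level $j$ to the forms $d_{ij}$ and $d_{i'j}$, and level 2 to $d_{12}$.

Given the lengths of the earlier subtree, the two forms of level $j$ linearly determine the attachment position and the pendant length of $j$. By induction, the forms of level at most $j$ determine all distances among $1,\dots,j$, and all $n$ forms give linear coordinates on $\mathbb R^n$. In these coordinates, the unit ball of $\|\cdot\|_\tau$ lies between two centered boxes whose sides at level $j$ are $\asymp_PS_j^{-1/2}$. With $v=S_2^{-1/2}\prod_{j\ge3}S_j^{-1}$, we obtain $V_\tau=O_P(v)$ for every $\tau$.

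The ball has diameter $O_P(S_N^{-1/2})=o_P(h)$. When centered at $q^*$, it lies in the orthant with probability tending to one. Equation (5) gives $\log Z_{\tau^*}\ge\hat\ell+\log v-O_P(1)$. Thus, for $\tau\ne\tau^*$,
$$\log(Z_\tau/Z_{\tau^*})\le-D_\tau+C\log T_\tau+O_P(1)\to-\infty,$$
which proves (a).

**Step 2: bounded $\rho$.** Let $j(e)$ be the smallest label on the side of $e$ that does not contain taxon 1. Then $m_e\asymp_PS_{j(e)}$. The pendant edges contribute equally to all topologies, and internal edges have $2\le j(e)\le N-1$. Therefore
$$\max_\tau B_\tau-\min_\tau B_\tau\le\tfrac{N-3}2\log\rho+O_P(1).\tag{11}$$
If $\rho$ is bounded, (10) and (11) give $T_0=O_P(1)$ and $\Delta_\tau\to\infty$ for $\tau\ne\tau^*$. Theorem 2 proves (b).

**Step 3: diverging $\rho$.** Let $X$ be a fixed clade on the taxa other than $2$, $N-1$ and $N$. It contains taxon 1. Take
$$\tau^*=(X,N-1\mid2,N),\qquad\tau'=(X,2\mid N-1,N).$$
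Give the central edge of $\tau^*$ length $h$, where $S_Nh^2=\min(S_N,\sqrt{\log\rho})$, and give all other edges length 1. This sequence is resolvable. The two topologies differ only in their central split, so
$$B_{\tau^*}-B_{\tau'}=\tfrac12\log\rho+O_P(1).$$

Now set the central length to zero and add $h$ to the pendant edge of taxon 2. The resulting tree is a boundary point of both topologies. Only distances involving taxon $N$ have changed, each by at most $h$. Lemma 4(c) gives $D_{\tau'}\le C\sqrt{\log\rho}+O_P(1)$. Hence
$$\Delta_{\tau^*}\ge\tfrac12\log\rho-C\sqrt{\log\rho}-O_P(1),$$
whereas $T_0=O_P(\log\rho)$ by (10) and (11). Theorem 2 proves (c). If $\rho$ is merely unbounded, apply (c) along a subsequence to obtain the final assertion. $\square$

### A.8 Proof of Theorem 6

Both cases are in the two-scale setting, with $\mathcal P$ the set of jointly observed pairs.

**Part (a).** On $\tau^*$, the quartets induced on $A$ and $A^c$ have the same internal length, and their eight pendant lengths vary freely. Thus $r_{\tau^*}=9$. On a topology with the split $A\mid A^c$, the two quartets use disjoint edges, so $r_\tau=10$. By (8) and (9), each such topology has $Z_\tau/Z_{\tau^*}=O_P(S^{-1/2})$.

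An edge separates no pair in $\mathcal P$ exactly when it induces $A\mid A^c$. Hence $k_\tau=12$ if $\tau$ has this split, and $k_\tau=13$ otherwise. Joining the two true quartets by a new edge gives a tree with the split that reproduces both block distributions. It has $D_\tau=O_P(1)$. Every topology without the split therefore has $\Delta_\tau\ge\frac12\log S-O_P(1)$. Since $T_0=O_P(\log S)$, Theorem 2 completes the proof.

**Part (b).** On $12|34$, the four observed distances satisfy the single relation $d_{13}+d_{24}=d_{14}+d_{23}$. On either other topology they are linearly independent. The ranks are therefore 3, 4 and 4, and (8) and (9) prove that the exact posterior is consistent.

Let $q_0^*$ be the true internal length. The star tree with pendant lengths $(q_1^*+q_0^*,\ q_2^*+q_0^*,\ q_3^*,\ q_4^*)$ reproduces all four distances. Thus $D_\tau=O_P(1)$ for all three topologies. Each has $k_\tau=5$, so Theorem 1(b) gives $Q^\circ(\tau)\asymp_P1$. $\square$

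### A.9 Proof of Theorem 7

Write $\Lambda=\log S$ and $t=q_3^*$, so that $e^{-4t/3}=\Lambda/\sqrt S$. Let $\tau_1=13|24$, $\tau_2=12|34$ and $\tau_3=14|23$. For a true internal length $h\in[0,1]$, let $p_h^*$ be the true pattern distribution, and define
$$\Phi^*_\tau(q)=S\,\mathrm{KL}\big(p_h^*\,\|\,p(\tau,q)\big),\qquad M(h)=\min_{q\ge0}\big\{\Phi^*_{\tau_2}(q)+\lambda\|q\|_1\big\}.$$
The proofs of Lemma 4(b) and (c) also apply to $\Phi^*$, without the $O_P(1)$ terms. Throughout, $S$ is large.

**Step 1: the choice of $h$.** On both $\tau_2$ and $\tau_3$ we have $\theta_{13}\theta_{24}\le\theta_{14}\theta_{23}$. In the true tree, $\theta^*_{13}=\theta^*_{24}$ exceeds $\theta^*_{14}=\theta^*_{23}$ by at least $ch\Lambda/\sqrt S$. One of the four correlations must miss its true value by at least half this amount. For $\tau\in\{\tau_2,\tau_3\}$ and all $q$, it follows that
$$\Phi^*_\tau(q)\ge ch^2\Lambda^2,\qquad\Phi_\tau(q)\ge ch^2\Lambda^2-O_P(1).\tag{12}$$
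The star tree with pendant lengths $(1,1+h,t,t)$ preserves $\theta_{12}$ and changes the other correlations by $O(h\Lambda/\sqrt S)$. Hence
$$ch^2\Lambda^2\le M(h)\le2\lambda t+3\lambda+Ch^2\Lambda^2.\tag{13}$$
The same star tree shows that $D_\tau=O_P(\Lambda^2)$ for all three topologies.

The function $M$ is continuous. Indeed, apart from an entropy term, it is a finite infimum of affine functions of $p_h^*$. Such an infimum is concave, and hence continuous on the open simplex. By (13) and the intermediate value theorem, we may choose $h=h_S\in(0,1)$ with
$$M(h)=2\lambda t+\Lambda/4.$$
The upper bound in (13) then gives $h^2\Lambda^2\ge c\Lambda$.

**Step 2: the lack of fit.** For any topology and any $q$ with positive pattern probabilities $p$,
$$\Phi_\tau(q)-\Phi^*_\tau(q)=S\,\mathrm{KL}(\hat p\,\|\,p_h^*)+S\sum_y\big(\hat p(y)-p_h^*(y)\big)\log\frac{p_h^*(y)}{p(y)}.$$
If either $\Phi_\tau(q)$ or $\Phi^*_\tau(q)$ is $O_P(\Lambda)$, then Pinsker's inequality gives $\|p-p_h^*\|_\infty=O_P(\sqrt{\Lambda/S})$. Since $p_h^*\ge2\eta$, the difference above is then $O_P(\sqrt\Lambda)$. Apply this first at a minimizer defining $M(h)$, and then at $\hat q_{\tau_2}$. We obtain
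$$D_{\tau_2}=2\lambda t+\Lambda/4+o_P(\Lambda).\tag{14}$$

Now let $\tau$ be $\tau_1$ or $\tau_3$. Since $D_\tau=O_P(\Lambda^2)$, Lemma 4(b) shows that at $\hat q_\tau$ we have $d_{12}=O_P(1)$ and $d_{13},d_{14}\ge t-O_P(1)$. On these topologies, the path from taxon 1 to taxon $j\in\{3,4\}$ consists of the pendant edge of $j$ and part of the path from 1 to 2. Both of these pendant edges therefore have length at least $t-O_P(1)$. Together with (12) and $U_{\tau_1}(q^*)=2\lambda t+O_P(1)$, this gives
$$D_{\tau_1}=2\lambda t+O_P(1),\qquad D_{\tau_3}\ge2\lambda t+c\Lambda-O_P(1).\tag{15}$$

**Step 3: the exact posterior.** By Lemma 4(a), $m_{12}\asymp_PS$ and all other $m_{ij}$ are $O_P(\Lambda^2)$. Hence $V_\tau=O_P(S^{-1/2})$ for every $\tau$.

For a lower bound on $\tau_1$, start from $q^*$ and increase each length other than $q_1$ by an amount in $[0,\Lambda^{-2}]$. Then choose $q_1$ so that $d_{12}$ changes by at most $S^{-1/2}$. Since $m_{12}\le S$, all these points lie in $\Pi_{\tau_1}(q^*)$ with probability tending to one. Their volume is $2\Lambda^{-8}S^{-1/2}$, so (5) gives
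$$\log Z_{\tau_1}\ge\hat\ell-2\lambda t-\Lambda/2-o_P(\Lambda).$$
Theorem 1(a), (14) and (15) now imply
$$\log(Z_{\tau_1}/Z_\tau)\ge c\Lambda-o_P(\Lambda)\qquad\text{for }\tau\in\{\tau_2,\tau_3\}.\tag{16}$$

**Step 4: factorized procedures.** The path from taxon 1 to taxon 2 has two edges in $\tau_2$ and three in the other topologies. Thus $B_{\tau_2}=\Lambda+o_P(\Lambda)$, while $B_{\tau_1}$ and $B_{\tau_3}$ equal $3\Lambda/2+o_P(\Lambda)$. By (14) and (15), both $\Delta_{\tau_1}$ and $\Delta_{\tau_3}$ are at least $\Lambda/4-o_P(\Lambda)$. Since $T_0=O_P(\Lambda)$, Theorem 2 gives $Q(\tau_2)\to1$. $\square$

### A.10 Proof of Corollary 1

We apply Theorem 3(b), with $\sigma$ the posterior mode.

In (a), $\sigma=\tau^*$ with probability tending to one, and $T_{\tau^*}=O_P(1)$ by Lemma 4. The log posterior odds against every other topology diverge, so their variational probabilities tend to zero.

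In the setting of Theorem 6(a), the inequality $Z_\sigma\ge Z_{\tau^*}$ and equations (8) and (9) give $T_\sigma=O_P(\log S)$. The log odds against each topology with the false split are at least $\frac12\log S-O_P(1)$. In the setting of Theorem 7, equations (15) and (16) give $T_\sigma=O_P(\log S)$ and log odds of at least $c\log S-o_P(\log S)$ against both false topologies. In each case the log odds dominate $\log T_\sigma$, which proves (b). $\square$
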